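# THE LEAST VARIANCE ATTAINABLE WHEN ONE FINITE MARKOV CHAIN IS SIMULATED FROM THE PAST OF ANOTHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two irreducible aperiodic finite Markov chains whose costs have positive variance constants $\sigma^2$ and $\tilde\sigma^2$. The second chain may be generated from the whole past of the first, but not from its future. Under any coupling, the difference of the $N$-step total costs has variance at least $(\sigma-\tilde\sigma)^2N-O(1)$. We determine the order of the least excess over this bound. When $N$ is known in advance, the order is $\log N$ if the standardized third cumulant rates differ, and the excess is bounded otherwise. When one scheme must serve every $N$, the order is $N^{1/3}$ if these rates differ and $\log N$ if they agree but the fourth ones differ; the excess is bounded if both agree. In this second problem the lower bounds hold on average over the horizon. As a consequence, for smooth families of such chains, finite-difference derivative estimates attain the rate $N^{-1/2}$ with no look-ahead.

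**Key words.** discrete-time Markov chain, common random numbers, causal coupling, strong approximation, derivative estimation

**AMS subject classifications.** 60J10, 65C05, 60F17

## 1. Introduction.

When two stochastic systems are compared by simulation, the variance of the estimated difference depends on how the two runs are coupled. The usual device is *common random numbers* (CRN), in which the $n$th transitions of both runs are driven by the same fresh random number.

Dai (1997) analyzed CRN for finite Markov chains $\{X_n\}$ and $\{Y_n\}$ whose parameters differ by $\delta$. Under a coalescence condition, he showed that the difference of the $N$-step total costs has variance $O(N\delta)$. This gives *finite-difference* (FD) derivative estimates the rate $N^{-1/3}$, and he showed that this rate cannot be improved in general. He also pointed out that his definition of CRN leaves out schemes in which $Y_n$ is generated from all of $X_0,\dots,X_n$.

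This paper treats the class that was left out. In such a scheme the first run is not modified, and may even be the record of a real system. The second run is produced while the first unfolds. In optimal transport these couplings are called *causal* (Lassalle (2018); Backhoff, Beiglböck, Lin, and Zalashko (2017)).

Earlier work on the variance lies on either side of this class. Glasserman and Yao (1992) gave conditions under which CRN is beneficial or optimal. Nüsken and Pavliotis (2019) optimized asymptotic variance over Markovian couplings. For reaction networks, the couplings of Anderson (2012) and Anderson and Ma (2026) give a variance of first order in the perturbation, as in Dai's analysis.

On the other side, Komlós, Major, and Tusnády (1975) coupled sums of independent variables to Brownian motion with logarithmic error, and Merlevède and Rio (2015) did so for Markov chains. For independent summands with four moments and one prescribed horizon, Rio (2009) obtained a bounded mean square error. These constructions use the future of the path. To our knowledge, the orders attainable without it have not been determined.

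We ask three questions. (1) Does causality increase the leading term of the least variance? (2) What does it cost beyond the leading term? (3) Does the FD rate $N^{-1/3}$ persist for causal schemes?

For irreducible aperiodic finite chains with positive variance constants, the answer to (1) is no. For smooth families of such chains, the answer to (3) is also no. The answer to (2) depends only on the standardized third and fourth cumulant rates $\gamma_3,\gamma_4$ of the two costs. The least excess of the variance over $(\sigma-\tilde\sigma)^2N$ has the following orders.

| | $\gamma_3\ne\tilde\gamma_3$ | $\gamma_3=\tilde\gamma_3,\ \gamma_4\ne\tilde\gamma_4$ | $\gamma_3=\tilde\gamma_3,\ \gamma_4=\tilde\gamma_4$ |
|---|---|---|---|
| $N$ known in advance | $\log N$ | bounded | bounded |
| one scheme for all $N$ | $N^{1/3}$ | $\log N$ | bounded |

In the second row, the upper bounds hold at every $N$ and the lower bounds hold for the average over horizons $n\le N$. Our schemes are exact. They use eigenvectors of the transition matrices and the whole past, and we make no claim about their computational cost.

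Section 2 fixes the notation. Section 3 proves the lower bounds, and section 4 constructs schemes that attain them. Section 5 returns to FD estimates. Two martingale lemmas are proved in the appendix.

## 2. Preliminaries.

Let $\{X_n\}$ be an irreducible aperiodic finite chain with transition matrix $P$, stationary distribution $\pi$, and a fixed initial state. For a real cost function $f$, put $J=\pi f$ and $S_N=\sum_{n=1}^Nf(X_n)$. Then (see, e.g., Iosifescu (1980))

$$E[S_N]=NJ+O(1),\qquad Var[S_N]=\sigma^2N+O(1). \tag{1}$$

The chain $\{Y_n\}$ is of the same kind, possibly on another state space, and its quantities carry a tilde. *We assume throughout that $\sigma,\tilde\sigma>0$.* The letters $c,C$ denote positive constants that depend only on the two chains and their costs, unless stated otherwise.

Let $\mathcal F_n=\sigma(X_i,Y_i:i\le n)$ and $\mathcal G_n=\sigma(Y_i:i\le n)$. A coupling of the two chains is *causal* if

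$$\mathrm{Prob}\{X_{n+1}=x\mid\mathcal F_n\}=P(X_n,x)\quad\text{for all }n,x.$$

This holds whenever each $Y_n$ is a function of $X_0,\dots,X_n$ and of random numbers independent of $\{X_n\}$. All our schemes have that form. The chain $\{Y_n\}$ need only be Markov with respect to $\mathcal G_n$. The *excess variance* of a coupling is

$$\mathcal E_N=Var[S_N-\tilde S_N]-(\sigma-\tilde\sigma)^2N.$$

Let $u$ solve $u-Pu=f-J$, and define

$$\xi(x,x')=\frac{u(x')-Pu(x)}{\sigma},\qquad M_n=\sum_{i=1}^n\xi(X_{i-1},X_i),\qquad D_n=M_n-\tilde M_n .$$

Then $S_n-nJ-\sigma M_n$ is bounded and $E[M_n^2]=n+O(1)$. Expanding the variances and using (1) gives $\mathcal E_N=\sigma\tilde\sigma\,Var[S_N/\sigma-\tilde S_N/\tilde\sigma]+O(1)$. Hence every coupling, causal or not, satisfies

$$cE[D_N^2]-C\le\mathcal E_N\le CE[D_N^2]+C. \tag{2}$$

It therefore suffices to study $D_N$.

Consider the matrix $P_t(x,x')=P(x,x')e^{it\xi(x,x')}$. A simple eigenvalue and its normalized eigenvectors depend analytically on the matrix (Kato (1966)). So, for complex $|t|\le t_0$, the matrix $P_t$ has an analytic eigenvalue $\psi(t)$ with $\psi(0)=1$. Normalize its left and right eigenvectors by $\sum_xl_t(x)=1$ and $\pi r_t=1$. Since $\xi$ has conditional mean zero,

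$$l_t=\pi+O(t),\qquad r_t=1+O(t^2),\qquad \log\psi(t)=-\frac{t^2}2+\gamma_3\frac{(it)^3}{6}+\gamma_4\frac{(it)^4}{24}+O(t^5). \tag{3}$$

This defines $\gamma_3$ and $\gamma_4$. Equivalently, $\sigma^j\gamma_j$ is the limit of $N^{-1}$ times the $j$th cumulant of $S_N$. We take $t_0$ so small that $\psi,\tilde\psi$ and the entries of $r_t,\tilde r_t$ have modulus in $[1/2,2]$.

Under a causal coupling, $M_n$ and $\psi^{-n}e^{itM_n}r_t(X_n)$ are $\mathcal F_n$-martingales. Their counterparts for $\{Y_n\}$ are $\mathcal G_n$-martingales.

## 3. Lower bounds for causal simulation.

Fix a causal coupling and put

$$\mu_n=E[D_n\mid\mathcal G_n],\qquad \hat D_n=D_n-\mu_n,\qquad A^2=1+\frac1N\sum_{n=1}^NE[D_n^2].$$

By causality, $\mu_n$ is a $\mathcal G_n$-martingale. Thus $E[\mu_n^2]$ is nondecreasing, and $E[\mu_n^2]\le2A^2$ for $n\le N/2$.

Let $\langle\cdot\rangle$ denote the average over $s\in\{1,\dots,\lfloor N/4\rfloor\}$. Martingale increments are orthogonal, so for $0\le\ell\le N/4$,

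$$\langle E[\hat D_{s+\ell}^2]\rangle\le CA^2,\qquad\langle E[(\mu_{s+\ell}-\mu_s)^2]\rangle\le CA^2\ell/N. \tag{4}$$

For a starting time $s$, for $n\ge s$, and for $0<t\le t_0$, define

$$\Phi_n(t)=\frac{E[e^{it(D_n-\mu_s)}r_t(X_n)\mid\mathcal G_n]}{\tilde r_t(Y_n)},\qquad\Gamma_n(t)=e^{it\tilde M_n}\tilde r_t(Y_n).$$

Then $|\Phi_n|\le4$. Since $E[\hat D_n\mid\mathcal G_n]=0$, (3) gives

$$|\Phi_n(t)-1|\le C\big(t|\mu_n-\mu_s|+t^2+t^2E[\hat D_n^2\mid\mathcal G_n]\big). \tag{5}$$

LEMMA 3.1. *The processes $\psi^{-n}\Gamma_n\Phi_n$ and $\tilde\psi^{-n}\Gamma_n$, $n\ge s$, are $\mathcal G_n$-martingales. Suppose $j\in\{3,4\}$ is the first index with $\gamma_j\ne\tilde\gamma_j$. Then for all large $\ell$ and $t=\ell^{-1/2}$,*

$$E\big[|\Phi_{n+\ell}(t)-\Phi_n(t)|\ \big|\ \mathcal G_n\big]\ge c\,t^{j-2}|\Phi_n(t)|. \tag{6}$$

*Proof.* The first process is $e^{-it\mu_s}$ times the conditional expectation, given $\mathcal G_n$, of an $\mathcal F_n$-martingale. The second was noted in section 2. Together they give

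$$E\big[(\Gamma_{n+\ell}/\Gamma_n)(\Phi_{n+\ell}-\Phi_n)\mid\mathcal G_n\big]=(\psi^\ell-\tilde\psi^\ell)\Phi_n.$$

Here $|\Gamma_{n+\ell}/\Gamma_n|\le4$, and $|\psi^\ell-\tilde\psi^\ell|\ge ct^{j-2}$ by (3). □

### 3.1. Unequal third cumulants.

THEOREM 3.1. *Assume that $\gamma_3\ne\tilde\gamma_3$. There are $c>0$ and $N_0$ such that, for every causal coupling and every $N\ge N_0$,*

$$\frac1N\sum_{n=1}^N\mathcal E_n\ge cN^{1/3}\qquad\text{and}\qquad\mathcal E_N\ge c\log N.$$

*Proof.* Take $n=s$ in (6), take expectations, and use (5). For all $s$ and all large $\ell$ we obtain

$$c\le\|\mu_{s+\ell}-\mu_s\|_2+\ell^{-1/2}\big(1+E[\hat D_s^2]+E[\hat D_{s+\ell}^2]\big). \tag{7}$$

Let $\ell=\lceil KA^4\rceil$ with $K$ a large constant. If $\ell>N/4$, then $A^2\ge cN^{1/2}$. Otherwise, averaging (7) over $s$ and using (4) gives $c\le CA(\ell/N)^{1/2}+CK^{-1/2}$. For large $K$ this implies $A^6\ge cN$. The first assertion follows from (2).

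For the second, note that $E[M_n\mid\mathcal G_n]=\tilde M_n+\mu_n$. Therefore

$$E[\hat D_n^2]=E[M_n^2]-E[(\tilde M_n+\mu_n)^2]\le C+2|E[\tilde M_n\mu_n]|.$$

Put $y_0=\|\mu_1\|_2$ and $y_i=\|\mu_{2^i}-\mu_{2^{i-1}}\|_2$ for $i\ge1$. Splitting both martingales into dyadic blocks gives $E[\hat D_{2^k}^2]\le C+C\sum_{i\le k}2^{i/2}y_i$. Now (7) with $s=\ell=2^{k-1}$ shows that

$$\sum_{i\le k}2^{(i-k)/2}y_i\ge c$$

for all $k$ above a constant. Square this, sum over $2^k\le N$, and apply Young's convolution inequality. The result is

$$c\log N\le\sum_{2^i\le N}y_i^2\le E[\mu_N^2]\le E[D_N^2].\qquad\square$$

### 3.2. Equal third and unequal fourth cumulants.

In this case no single time scale forces a large variance. We show that the scales contribute a constant each, on average, and that the contributions add.

THEOREM 3.2. *Assume that $\gamma_3=\tilde\gamma_3$ and $\gamma_4\ne\tilde\gamma_4$. There are $c>0$ and $N_0$ such that every causal coupling satisfies $N^{-1}\sum_{n\le N}\mathcal E_n\ge c\log N$ for $N\ge N_0$.*

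*Proof.* We must show that $A^2\ge c\log N$, so we may assume $A^2\le\log N$. Let $K$ be a large integer, to be fixed in Step 3. Until then, only constants written $C_K$ depend on it.

Put $\ell_k=K^k$ and $t_k=\ell_k^{-1/2}$. Let $k_0\le k\le k_1$ be the indices with $N^{1/8}\le\ell_k\le N^{1/4}$. Divide $[s,s+\ell_{k_1}]$ into consecutive intervals of length $\ell_k$, called $k$-blocks. For a $k$-block $[n,n+\ell_k]$, define

$$U_n^k=\frac{1-\Phi_n(t_k)}{t_k^2},\qquad Z^k_n=E\big[|U^k_{n+\ell_k}-U^k_n|\ \big|\ \mathcal G_n\big].$$

Let $z_k$ be the average of $E[(Z_n^k)^{1/2}]$ over the $k$-blocks and over $s$.

*Step 1. Bounds on $z_k$.* Let $n-s\in[0,\ell_{k_1}]$ be fixed. By (4) and (5), $\langle E|U_n^k|\rangle\le CA^2$. In particular, $\langle E|\Phi_n(t_k)-1|\rangle\to0$ uniformly as $N\to\infty$. By (6), $Z_n^k\ge c|\Phi_n(t_k)|$. Hence, for large $N$,

$$c_0\le z_k\le CA, \tag{8}$$

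where $c_0>0$ does not depend on $K$.

*Step 2. Comparison of adjacent scales.* Write $r_t(x)/\tilde r_t(y)=1+t^2w(x,y)+O(t^3)$, and let $\phi_t(x)=(1+itx-e^{itx})/t^2$. With $t=t_k$,

$$U_n^k=E[\phi_t(\hat D_n)-w(X_n,Y_n)\mid\mathcal G_n]+O\big(t+tE[|\hat D_n|\mid\mathcal G_n]+|\mu_n-\mu_s|/t\big).$$

We have $|\phi_t(x)-x^2/2|\le t|x|^3$ and $|\phi_t(x)|\le2|x|/t$. Therefore $|\phi_{t_k}-\phi_{t_{k+1}}|\le C_K\rho_k$, where

$$\rho_k(x)=\min\{t_k|x|^3,\ |x|/t_k\},\qquad\sum_k\rho_k(x)\le Cx^2.$$

Let $m_k=N^{-1/20}+N^{-1}\sum_{n\le N}E[\rho_k(\hat D_n)]$. By (4), the averaged expectation of the error term is $O(AN^{-1/16})$. So for each fixed $n-s\in[0,\ell_{k_1}]$,

$$\langle E|U_n^k-U_n^{k+1}|\rangle\le C_Km_k,\qquad\sum_{k=k_0}^{k_1}m_k\le CA^2. \tag{9}$$

*Step 3. A recursion.* Consider a $(k+1)$-block starting at $b$, and let $t=t_{k+1}$. For $n$ in this block, define

$$G_n=\psi^{b-n}\,\Gamma_n/\Gamma_b,\qquad Q_n=t^{-2}G_n\big[\Phi_n-(\psi/\tilde\psi)^{n-b}\Phi_b\big].$$

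By Lemma 3.1, $Q_n$ is a martingale with $Q_b=0$. Also $c\le|G_n|\le C$, and

$$U_b^{k+1}-U_n^{k+1}=Q_n/G_n+t^{-2}\big[(\psi/\tilde\psi)^{n-b}-1\big]\Phi_b .$$

Since $\psi/\tilde\psi=1+O(t^4)$, the last term is bounded and changes by $O(1/K)$ over a $k$-block. In particular,

$$E\big[|Q_{b+\ell_{k+1}}|\ \big|\ \mathcal G_b\big]\le C(Z_b^{k+1}+1).$$

On each of the $K$ constituent $k$-blocks $[n,n']$ we have $t\ell_k^{1/2}=K^{-1/2}$, so $E[|1/G_{n'}-1/G_n|\mid\mathcal G_n]\le CK^{-1/2}$. It follows that

$$E\big[|U_{n'}^{k+1}-U_n^{k+1}|\ \big|\ \mathcal G_n\big]\le CE\big[|Q_{n'}-Q_n|\ \big|\ \mathcal G_n\big]+CK^{-1/2}(|Q_n|+1).$$

Take square roots, take expectations given $\mathcal G_b$, and average over these $K$ blocks. By Lemma A.1 and Jensen's inequality, the result is at most $CK^{-1/6}(Z_b^{k+1}+1)^{1/2}$. Replacing $U^{k+1}$ by $U^k$ with the help of (9), we get

$$z_k\le CK^{-1/6}(z_{k+1}+1)+C_Km_k^{1/2}.$$

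Since $z_{k+1}\ge c_0$, we can fix $K$ so that the first term on the right is at most $z_{k+1}/2$.

Let $I=k_1-k_0$, so that $I\ge c\log N$. Sum the recursion over $k_0\le k<k_1$ and use (8), (9), and the Cauchy–Schwarz inequality:

$$c_0I\le\sum_{k=k_0}^{k_1-1}z_k\le z_{k_1}+C\sum_km_k^{1/2}\le CA\sqrt I.$$

Thus $A^2\ge c\log N$. □

## 4. Simulation schemes that attain the bounds.

We begin with two reductions.

First, we may assume that $q(y)=E_y[\tilde\xi(y,Y_1)^2]>0$ for every $y$. To see this, group the transitions of both chains into blocks of a fixed length $m$, and divide the summed increments by $\sqrt m$. The block chains are finite, irreducible, and aperiodic. Their conditional variances are $1+O(1/m)$, and $\gamma_j$ becomes $m^{1-j/2}\gamma_j$. A causal coupling of the block chains gives one of the original chains if we generate the first block of $Y$ independently and delay the others by one block. Apart from the factor $\sqrt m$, this changes $D_n$ by a bounded amount. This reduction is needed only where Lemma 4.3 is used.

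Second, we may assume that $X_0$ has law $\pi$, with $Y_0$ an arbitrary fixed state. Choose $n_0$ such that $P^{n_0}(x,\cdot)\ge\pi/2$ for all $x$. At time $kn_0$, stop with probability

$$\pi(X_{kn_0})\big/\big(2P^{n_0}(X_{(k-1)n_0},X_{kn_0})\big).$$

The resulting time $T$ has geometric tails, and $X_T$ has law $\pi$ independently of $T$ (cf. Aldous and Diaconis (1987)). We run $Y$ independently until $T$ and then start the scheme, with horizon $N-T$ if a horizon is prescribed. This adds $O(1)$ to $\|D_N\|_2$.

### 4.1. Simulation with a carry.

The simulator keeps a real number $H_n$, the *carry*, which records the part of the first run's fluctuation not yet passed to the second. We prescribe the conditional law of $(X_n,H_n)$ given $\mathcal G_n$ and then construct a simulation that realizes it. This step adapts the intertwining constructions of Rogers and Pitman (1981) and Diaconis and Fill (1990).

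In this section, an *adapted* quantity with index $n$ is a function of $Y_0,\dots,Y_n$, and stopping times refer to $\mathcal G_n$. Conditional expectations of adapted quantities depend only on $\tilde P$.

LEMMA 4.1. *Let $\tau$ be a stopping time. For $n\le\tau$, let $a_n$ be adapted real numbers, and let $p_n(x,h)>0$ be adapted functions with $\int p_n(x,h)\,dh=\pi(x)$. Assume that for $n<\tau$ and all $x',z$,*

$$E[p_{n+1}(x',z-a_{n+1})\mid\mathcal G_n]=\sum_xp_n(x,z-\xi(x,x'))P(x,x'). \tag{10}$$

*Put $M^a_n=a_1+\dots+a_n$. Then there are a causal coupling up to time $\tau$ and a random variable $H_0$ such that, with $H_n=H_0+M_n-M_n^a$, the pair $(X_n,H_n)$ has conditional density $p_n$ given $\mathcal G_n$ for $n\le\tau$.*

*Proof.* Draw $H_0$ from $p_0(X_0,\cdot)/\pi(X_0)$. After observing $X_{n+1}$, put $z=H_n+\xi(X_n,X_{n+1})$. Choose $Y_{n+1}=y$ with probability proportional to

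$$\tilde P(Y_n,y)\,p_{n+1}^y(X_{n+1},z-a_{n+1}^y),$$

where the superscript indicates the value taken when $Y_{n+1}=y$. Set $H_{n+1}=z-a_{n+1}$.

By induction, the right side of (10) is the conditional density of $(X_{n+1},z)$ given $\mathcal G_n$. The left side is the normalizing constant of our choice. Hence $(Y_{n+1},X_{n+1},H_{n+1})$ has conditional density $\tilde P(Y_n,y)p^y_{n+1}(x',h)$. This completes the induction and shows that $Y$ has the correct law. □

The next lemma turns an approximate solution of (10), written in terms of Fourier transforms, into an exact positive one. For adapted $V_n,W_n$ with $|W_n|\le V_n$, define

$$g_n(t)=\exp\{V_n(\cos t-1)+iW_n(\sin t-t)\},\qquad\beta_n(t)=g_n(t)\tilde r_t(Y_n),$$

$$e_n(t)=\psi(t)\beta_n(t)-E[e^{ita_{n+1}}\beta_{n+1}(t)\mid\mathcal G_n].$$

Here $g_n$ is the characteristic function of the centered difference of independent Poisson variables with means $(V_n\pm W_n)/2$. We call this law $\Pi_n$. Its variance is $V_n$.

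LEMMA 4.2. *Let $2\le N\le\infty$, let $\tau\le N$ be a stopping time, and let $B\ge1$. Assume that $|W_n|\le V_n$ for $n\le\tau$. Assume that for $n<\tau$,*

$$E[a_{n+1}\mid\mathcal G_n]=0,\qquad|a_{n+1}|\le B,\qquad|V_{n+1}-V_n|\le B,$$

$$|e_n(t)|\le|g_n(t)|\,\omega(|t|)\quad\text{for complex }|t|\le t_0.$$

*Here $\omega(t)=\omega_3t^3+\omega_4t^4+Bt^5$ with $0\le\omega_3,\omega_4\le B$, and $\omega_3=\omega_4=0$ if $N=\infty$. Then there is a causal coupling up to time $\tau$ with the following property. For every bounded stopping time $\zeta\le\tau$, the conditional law of $X_\zeta$ given $\mathcal G_\zeta$ is $\pi$, and*

$$E[(M_\zeta-M_\zeta^a)^2]\le C\big(1+\omega_3\sqrt N+\omega_4\log N+V_0+E[V_\zeta]\big). \tag{11}$$

*The constant $C$ may depend on $B$, and terms with a zero coefficient are omitted.*

*Proof.* Set $a_n=0$ for $n>\tau$. We write $\hat p(t)=\int e^{ith}p(h)\,dh$. The scale $R$ ranges over $R_0,2R_0,4R_0,\dots$, where $R_0$ is large and is fixed in Step 4. Constants introduced before then do not depend on it.

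*Step 1. A reference density.* Let $\kappa$ be the probability density proportional to

$$\Big(\frac{\sin(h/4)}{h}\Big)^4+\Big(\frac{\sin((h-1)/4)}{h-1}\Big)^4 .$$

Then $\hat\kappa$ vanishes outside $[-1,1]$, and $\kappa(h)$ lies between two constant multiples of $(1+|h|)^{-4}$. Put $\kappa_R(h)=\kappa(h/R)/R$. We have

$$\kappa_R(h+y)\le C(1+|y|/R)^4\kappa_R(h),\qquad\kappa_R\le C(1+V_n/R^2)^2\,\kappa_R*\Pi_n. \tag{12}$$

The second bound follows from the first and Chebyshev's inequality.

For $R'\le R$ we also have $\kappa_R*\kappa_{R'}\le C\kappa_R$. For $|h|\le R$ this follows from $\sup\kappa_R\le C/R$. For $|h|>R$, one of the two arguments in the convolution has modulus at least $|h|/2$, which gives the bound $CR^3h^{-4}$. Consequently every probability mixture $\nu=\sum_Rm_R\kappa_R$ satisfies

$$\nu*\nu\le C\nu, \tag{13}$$

and $\hat\nu$ vanishes outside $[-1/R_0,1/R_0]$.

Integration by parts gives the following fact. If $F$ is supported in $|t|\le2/R$ and $|F^{(j)}|\le\eta R^j$ for $0\le j\le4$, then its inverse transform has modulus at most $C\eta\kappa_R$.

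*Step 2. Decomposition of the defect.* Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Put $\chi_R(t)=\chi(Rt)-\chi(2Rt)$. This function is supported in $1/(2R)\le|t|\le2/R$, and $\sum_R\chi_R(t)=1$ for $0<|t|\le1/R_0$.

For complex $t$ within distance $1/(8R)$ of that support, $\mathrm{Re}\,t^2\ge1/(8R^2)$. Hence $|\psi(t)|\le e^{-c_1/R^2}$ and $|g_k(t)|\le e^{-c_1V_k/R^2}$ there, for some $c_1>0$. By Cauchy's estimates and the fact above, for $k<n\le\tau$ the inverse transform of $\chi_R\,e_k\,\psi^{n-k-1}l_t(x)/\pi(x)$ has modulus at most

$$C\omega(1/R)\,e^{-c_1(n-k+V_k)/R^2}\kappa_R. \tag{14}$$

*Step 3. An exact solution.* For each $k$ and $R$ we construct a nonnegative $\mathcal G_n$-martingale $w_{k,n}^R$, $n\ge k$, such that $w^R_{k,k}=1$ and, on every path,

$$w^R_{k,n}\big(1+|M_n^a-M_k^a|/R\big)^4\le Ce^{c_1(n-k)/(2R^2)}. \tag{15}$$

Divide the time after $k$ into epochs of length $\ell=\lceil2R^2/c_1\rceil$. Let $O_j$ be the event that, throughout epoch $j$, $M^a$ stays within $2B\sqrt\ell$ of its value at the start of that epoch. Let $o_j$ be its conditional probability at that start. Kolmogorov's inequality gives $o_j\ge3/4$. For $n$ in epoch $j$, define

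$$w_{k,n}^R=E\Big[\prod_{j'\le j}1_{O_{j'}}/o_{j'}\ \Big|\ \mathcal G_n\Big].$$

This is at most $(4/3)^j$, and it vanishes unless $|M_n^a-M_k^a|\le2Bj\sqrt\ell$. So the left side of (15) is at most $C2^j$. Since $j\le1+(n-k)/\ell$, (15) follows.

Now put

$$u_n(t)=\sum_R\chi_R(t)\sum_{k<n}e_k(t)\,\psi(t)^{n-k-1}e^{-it(M_n^a-M_k^a)}w^R_{k,n}.$$

Since the weights are martingales, $E[e^{ita_{n+1}}u_{n+1}\mid\mathcal G_n]=\psi u_n+e_n$ for $|t|\le1/R_0$ and $n<\tau$. Define $p_n$ by

$$\hat p_n(x,t)=\hat\nu(t)\,l_t(x)\,[\beta_n(t)+u_n(t)].$$

Regarding $\hat p_n$ as a row vector, we obtain

$$E[e^{ita_{n+1}}\hat p_{n+1}\mid\mathcal G_n]=\psi\hat p_n=\hat p_nP_t.$$

This is the Fourier transform of (10). Moreover $\hat p_n(x,0)=\pi(x)$. The function $p_n$ is real, because replacing $t$ by $-t$ conjugates every factor.

*Step 4. Positivity.* We can write

$$p_n(x,\cdot)/\pi(x)=\nu*\Pi_n+\nu*\Pi_n*k_1+\nu*k_2.$$

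Here $k_1$ is the inverse transform of $\chi(R_0t)[l_t(x)\tilde r_t(Y_n)/\pi(x)-1]$, and $k_2$ is that of $u_nl_t(x)/\pi(x)$. Step 1 gives $|k_1|\le CR_0^{-1}\kappa_{R_0}$.

Combine (12), (14), (15), and $V_n\le V_k+B(n-k)$. The term $(R,k)$ of $k_2$ then has modulus at most $C\omega(1/R)e^{-c_1(n-k)/(4R^2)}\kappa_R*\Pi_n$. Summing over $k$ and $R$ gives

$$|k_2|\le C\sum_R\min\{R^2,N\}\,\omega(1/R)\,\kappa_R*\Pi_n,$$

and the series converges in $L^1$.

Choose $m_R=C_*\min\{R^2,N\}\,\omega(1/R)$ for $R>R_0$, and put the remaining mass on $R_0$. These weights sum to at most $CC_*/R_0$, so $m_{R_0}\ge1/2$ for large $R_0$. By (13),

$$|p_n(x,\cdot)/\pi(x)-\nu*\Pi_n|\le C(C_*^{-1}+R_0^{-1})\,\nu*\Pi_n.$$

Fix first $C_*$ and then $R_0$ so that the coefficient is at most $1/2$. Then $p_n>0$, and Lemma 4.1 applies. Furthermore,

$$E[H_n^2\mid\mathcal G_n]\le C\Big(V_n+\sum_Rm_RR^2\Big)\le C\big(1+V_n+\omega_3\sqrt N+\omega_4\log N\big).$$

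Since $M_\zeta-M_\zeta^a=H_\zeta-H_0$, (11) follows. □

COROLLARY 4.1. *For each $N\ge2$ there is a causal coupling with*

$$\max_{n\le N}E[D_n^2]\le C\big(1+|\gamma_3-\tilde\gamma_3|\sqrt N+|\gamma_4-\tilde\gamma_4|\log N\big).$$

*If both differences vanish, one causal coupling has $\sup_nE[D_n^2]<\infty$.*

*Proof.* Take $V_n=W_n=0$, $M^a=\tilde M$, and $\tau=N$. Then $e_n=(\psi-\tilde\psi)\tilde r_t(Y_n)$. Apply (3) and Lemma 4.2. □

### 4.2. Steering the carry.

The remaining bounds are obtained by letting the variance and third cumulant of the carry move with $Y$.

LEMMA 4.3. *There are $\bar\alpha>0$ and $C_1\ge1$ with the following property. For any adapted drifts with $|\alpha_n|,|\alpha_n'|\le\bar\alpha$, one can define*

$$V_{n+1}=V_n+\alpha_n+\eta_{n+1},\qquad W_{n+1}=W_n+\alpha'_n+\eta'_{n+1},$$

*where $\eta_{n+1},\eta'_{n+1}$ are martingale differences determined by $\alpha_n,\alpha_n',Y_n,Y_{n+1}$, and*

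$$|\eta_{n+1}|\le C_1\min\{1,\ |\gamma_3-\tilde\gamma_3|+|\alpha_n|+|\alpha_n'|\},\qquad|\eta_{n+1}'|\le C_1.$$

*Suppose $\tau$ is a bounded stopping time and $|W_n|\le V_n$ for $n\le\tau$. Then there is a causal coupling up to $\tau$ such that, for every stopping time $\zeta\le\tau$, $X_\zeta$ has conditional law $\pi$ given $\mathcal G_\zeta$ and*

$$E[D_\zeta^2]\le C\Big(1+V_0+E[V_\zeta]+E\sum_{n<\zeta}\alpha_n^2\Big). \tag{16}$$

*Proof.* Fix the current state $y$ and drifts $\alpha,\alpha'$. Write $d=\tilde\xi(y,Y_1)$, $q=q(y)$, and $z=it$. For real unknowns $\varepsilon,b,b'$, consider

$$\Lambda(z)=\log E_y\Big[e^{z(1+\varepsilon)d+(\alpha+bd)(\cosh z-1)+(\alpha'+b'd)(\sinh z-z)}\,\frac{\tilde r_t(Y_1)}{\tilde r_t(y)}\Big].$$

When all five parameters vanish, $\Lambda=\log\tilde\psi$. Since $E_y[d]=0$ and $\tilde r_t=1+O(t^2)$, we have $\Lambda(0)=\Lambda'(0)=0$ and

$$\begin{aligned}
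\Lambda''(0)&=1+((1+\varepsilon)^2-1)q+\alpha,\\
\Lambda'''(0)&=\tilde\gamma_3+3(1+\varepsilon)qb+\alpha'+\varepsilon F_1(\varepsilon),\\
\Lambda''''(0)&=4(1+\varepsilon)qb'+F_2(\varepsilon,b,\alpha),
\end{aligned}$$

where $F_1,F_2$ are polynomials depending on $y$.

Take $\bar\alpha=\min_yq(y)/2$. Set these three derivatives equal to $1,\gamma_3,\gamma_4$, and solve in turn for $\varepsilon>-1$, $b$, and $b'$. The solution satisfies

$$|\varepsilon|\le C|\alpha|,\qquad|b|\le C(|\gamma_3-\tilde\gamma_3|+|\alpha|+|\alpha'|),\qquad|b'|\le C.$$

At step $n$, take $a_{n+1}=(1+\varepsilon)d$, $\eta_{n+1}=bd$, and $\eta_{n+1}'=b'd$. Then $e_n/\beta_n$ is analytic and uniformly bounded on $|t|\le t_0$. Near zero it equals $\psi-e^\Lambda$, which vanishes through order four. So Lemma 4.2 applies with $\omega_3=\omega_4=0$.

Finally, $M^a-\tilde M$ is a $\mathcal G_n$-martingale with increments at most $C|\alpha_n|$. Together with (11), this gives (16). □

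We choose the drifts so that $V_n$ tracks a deterministic schedule $v_0,\dots,v_N$. Each schedule used below satisfies $v_n\ge L^{1/3}$ and $|v_{n+1}-v_n|\le C/v_n$, where $L$ is a large constant and $C$ does not depend on $L$. Write

$$V_n=v_n(2+x_n),\qquad W_n=v_nx_n',\qquad x_0=x'_0=0.$$

Let $B_n=C_1$ if $\gamma_3\ne\tilde\gamma_3$, and $B_n=v_n^{-1/4}$ otherwise. Put $s_n=B_n/v_{n+1}$ and $s_n'=C_1/v_{n+1}$. With $K_0$ from Lemma A.2, use

$$\alpha_n=(v_{n+1}-v_n)(2+x_n)-\frac{K_0v_{n+1}s_n^2x_n}{1-x_n^2},\qquad
\alpha_n'=(v_{n+1}-v_n)x_n'-\frac{K_0v_{n+1}s_n'^2x_n'}{1-x_n'^2}.$$

Let $\tau$ be the first $n<N$ at which $1-x_n^2\le\sqrt{s_n}$ or $1-x_n'^2\le\sqrt{s_n'}$. Let $\tau=N$ if there is no such $n$. For large $L$ we have $\tau\ge1$.

Before $\tau$ we have $|\alpha_n|+|\alpha_n'|\le Cv_n^{-1/2}$. Thus, for large $L$, the drifts are admissible and $|\eta_{n+1}|\le B_n$. Both $x_n$ and $x_n'$ then follow the recursion of Lemma A.2. That lemma gives

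$$|W_n|<v_n<V_n<3v_n\quad(n\le\tau),\qquad E[\alpha_n^2;\,n<\tau]\le C(v_{n+1}-v_n)^2+CB_n^4v_n^{-2}.$$

With Markov's inequality it also gives

$$\mathrm{Prob}\{\tau=n\}\le Cv_n^{-10}\qquad(n<N), \tag{17}$$

where $C$ does not depend on $L$. By (16), for $\zeta\le\tau$,

$$E[D_\zeta^2]\le C\Big(v_0+E[v_\zeta]+\sum_{n<N}\big[(v_{n+1}-v_n)^2+B_n^4v_n^{-2}\big]\Big). \tag{18}$$

### 4.3. The upper bounds.

THEOREM 4.1. *There is a single causal coupling such that, for all $N\ge2$,*

$$\mathcal E_N\le\begin{cases}CN^{1/3}&\text{if }\gamma_3\ne\tilde\gamma_3,\\ C\log N&\text{if }\gamma_3=\tilde\gamma_3,\ \gamma_4\ne\tilde\gamma_4,\\ C&\text{if }\gamma_3=\tilde\gamma_3,\ \gamma_4=\tilde\gamma_4.\end{cases}$$

*Proof.* The third case follows from Corollary 4.1 and (2).

In the first case, fix $N$ and use the constant schedule $v_n=(L+N)^{1/3}$. After $\tau$, run $Y$ independently. By (18), $E[D_{n\wedge\tau}^2]\le CN^{1/3}$. By (17), $\mathrm{Prob}\{\tau<N\}\le CN^{-7/3}$, while $|D_n|\le CN$ always. Hence $\max_{n\le N}E[D_n^2]\le CN^{1/3}$. In the second case, Corollary 4.1 gives $\max_{n\le N}E[D_n^2]\le C\log N$.

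In both constructions $X_N$ has conditional law $\pi$ given $\mathcal G_N$. We may therefore discard the carry and start again. Concatenate segments of lengths $2^j$ in the first case and $2^{2^j}$ in the second. The bounds on the $L^2$ errors of the segments grow geometrically in $j$, so their sum is at most a constant times its last term. A time $N$ in segment $j$ is at least the length of segment $j-1$. Hence the last term is at most $CN^{1/6}$ or $C\sqrt{\log N}$, respectively. Now apply (2). □

THEOREM 4.2. *For each $N\ge2$ there is a causal coupling, depending on $N$, such that $\mathcal E_N\le C\log N$ if $\gamma_3\ne\tilde\gamma_3$, and $\mathcal E_N\le C$ if $\gamma_3=\tilde\gamma_3$.*

*Proof.* In the first case let $\lambda=1/2$ and $h(N)=\log(N+2)$. In the second let $\lambda=2/5$ and $h(N)=1$. Use the schedule

$$v_n=(L+\min\{n,N-n\})^\lambda .$$

With $k=\min\{n,N-n\}$, the summand in (18) is $O((L+k)^{-1})$ in the first case and $O((L+k)^{-6/5})$ in the second. By (17), we can fix $L$ so that $\mathrm{Prob}\{\tau<N\}\le1/4$. Also $E[v_\tau]\le v_N+C\sum_nv_n^{-9}\le C$. Hence

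$$\|D_\tau\|_2\le C_2\sqrt{h(N)}$$

for every $N\ge1$ and every initial state of $Y$.

On $\{\tau<N\}$, discard the carry and restart with horizon $N-\tau<N$. This is allowed because $X_\tau$ has conditional law $\pi$ given $\mathcal G_\tau$.

We claim that $\|D_N\|_2\le2C_2\sqrt{h(N)}$. By induction on $N$, the restarted part has $L^2$ norm at most $(1/4)^{1/2}\cdot2C_2\sqrt{h(N)}$. Adding $\|D_\tau\|_2$ proves the claim, and (2) finishes the proof. □

Theorems 3.1, 3.2, 4.1, and 4.2 establish the table in section 1.

*Remark* 4.1. *Comparison with ordinary CRN.* Under ordinary CRN both chains are Markov with respect to $\mathcal F_n$, so $D_n$ is a martingale. Suppose there is no pair of states $x,y$ for which $\xi(x,X_1)$ and $\tilde\xi(y,Y_1)$ have the same conditional law. Then each step adds at least a fixed constant to $E[D_n^2]$, and the excess is of order $N$.

*Remark* 4.2. *Several designs.* Let $\{X_n\}$ be fair coin tosses with cost $\pm1$. Generate each design from it by Theorem 4.1, without reference to the other designs or to $N$. By the triangle inequality and (2), every pair of designs then has $\mathcal E_N=O(N^{1/3})$.

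*Example* 4.1. All three cases occur already for independent costs.

(i) Bernoulli costs with means $1/2$ and $1/3$ have different $\gamma_3$.

(ii) Costs uniform on $\{-1,1\}$ and on $\{-1,0,1\}$ both have $\gamma_3=0$. Their values of $\gamma_4$ are $-2$ and $-3/2$.

(iii) Put masses $\frac16,\frac23,\frac16$ on $-\sqrt3,0,\sqrt3$, and masses $\frac1{12},\frac16,\frac12,\frac16,\frac1{12}$ on $-2,\dots,2$. Both laws have $\sigma=1$ and $\gamma_3=\gamma_4=0$. So either random walk can follow the other causally, for all time, with bounded mean square error, although their lattices are incommensurable.

## 5. FD estimates.

Let $S_N(\theta)$ be the total cost for the transition matrix $P(\theta)$ and cost $f(\cdot,\theta)$. The forward and symmetric estimates of $J'(\theta)$ are

$$h^{FD}=\frac{S_N(\theta+\delta)-S_N(\theta)}{N\delta},\qquad h^{SD}=\frac{S_N(\theta+\delta)-S_N(\theta-\delta)}{2N\delta}.$$

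We write RMSE for the root mean square error. The rates obtained by Dai (1997) under CRN are $N^{-1/3}$ and $N^{-2/5}$.

THEOREM 5.1. *Assume that $P(\cdot)$ and $f(x,\cdot)$ are three times continuously differentiable near $\theta$, that $P(\theta)$ is irreducible and aperiodic, and that $\sigma(\theta)>0$. There are causal couplings, depending on $N$ and $\delta$, such that*

(i) $\mathrm{RMSE}[h^{FD}]=O(N^{-1/2})$ *for* $\delta=N^{-1/2}$;

(ii) $\sqrt N\,\mathrm{RMSE}[h^{SD}]\to|\sigma'(\theta)|$ *if* $N^{1/2}\delta\to\infty$ *and* $N^{1/4}\delta\to0$.

*If $\delta\to0$ and $N\delta\to\infty$, then $\liminf\sqrt N\,\mathrm{RMSE}\ge|\sigma'(\theta)|$ for both estimates under any couplings, causal or not.*

*Proof.* The constants in (1), (2), Corollary 4.1, and the second reduction of section 4 are locally uniform in $\theta$. Indeed, they involve only a geometric ergodicity bound and bounds on $\sigma^{\pm1}$, $u$, $1/\pi$, and the eigenvalue and eigenvectors on a fixed disc. Also $\gamma_3$ and $\gamma_4$ are locally Lipschitz in $\theta$. Thus, for $\theta_1,\theta_2$ near $\theta$, Corollary 4.1 gives

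$$Var[S_N(\theta_1)-S_N(\theta_2)]\le(\sigma(\theta_1)-\sigma(\theta_2))^2N+C\big(1+|\theta_1-\theta_2|\sqrt N\big).$$

By (1), the biases of the two estimates are $O(\delta+(N\delta)^{-1})$ and $O(\delta^2+(N\delta)^{-1})$. This proves (i) and the upper bound in (ii).

The standard deviation of a difference is at least the difference of the standard deviations. By (1), the latter is $\sqrt N|\sigma(\theta_1)-\sigma(\theta_2)|+O(N^{-1/2})$. This proves the last assertion and completes (ii). □

*Remark* 5.1. *Scope.* The rate $N^{-1/2}$ is also available from other estimators, such as regenerative likelihood ratio estimators (Glynn (1990)). Theorem 5.1 shows that plain finite differences reach it within the class of schemes that Dai's lower bound does not cover. In sections 3 and 4 we have determined orders only, and the sharp constants remain open.

## Appendix.

The first lemma is a crude relative of the weak-type square function inequality of Burkholder (1966).

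LEMMA A.1. *Let $Q_0=0,Q_1,\dots,Q_K$ be a complex martingale, and let $Z_j$ be the conditional expectation of $|Q_{j+1}-Q_j|$ given the past at time $j$. Then, with an absolute constant $C$,*

$$\frac1K\sum_{j<K}E[Z_j^{1/2}]\le CK^{-1/6}(E|Q_K|)^{1/2}.$$

*Proof.* By treating real and imaginary parts separately and rescaling, we may assume that $Q$ is real and $E|Q_K|=1$. Let $\lambda=K^{1/3}$ and $F(x)=(\lambda^2+x^2)^{1/2}$.

The function $F$ is convex, and $F''\ge c/\lambda$ on $[-2\lambda,2\lambda]$. So for $|x|\le\lambda$,

$$F(x+y)-F(x)-F'(x)y\ge c\min\{y^2/\lambda,|y|\}.$$

Also $|y|\le\lambda^{-1}+\lambda^2\min\{y^2/\lambda,|y|\}$. The conditional mean increments of $F(Q_j)$ are nonnegative, and their expectations sum to $E[F(Q_K)]-\lambda\le1$. Hence

$$\frac1K\sum_{j<K}E[Z_j;\,|Q_j|\le\lambda]\le\frac1\lambda+\frac{C\lambda^2}K\le\frac C\lambda .$$

Moreover, $E[Z_j]\le2$ and $\mathrm{Prob}\{|Q_j|>\lambda\}\le1/\lambda$. Apply the Cauchy–Schwarz inequality on each of the events $\{|Q_j|\le\lambda\}$ and $\{|Q_j|>\lambda\}$. □

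LEMMA A.2. *There are absolute constants $K_0,\bar s,C>0$ with the following property. Let $0<s_n\le\bar s$ be deterministic, let $x_0=0$, and let*

$$x_{n+1}=x_n-\frac{K_0s_n^2x_n}{1-x_n^2}+\epsilon_{n+1}\qquad(n<\tau),$$

*where the $\epsilon_{n+1}$ are martingale differences with $|\epsilon_{n+1}|\le s_n$. Suppose $\tau$ is a stopping time and $1-x_n^2>\sqrt{s_n}$ for $n<\tau$. Then $|x_n|<1$ for $n\le\tau$, and*

$$E[(1-x_n^2)^{-20};\ n\le\tau]\le C\quad\text{for all }n.$$

*Proof.* Write $d_n=1-x_n^2$, and take $\bar s=\min\{K_0^{-2},1/100\}$. For $n<\tau$ we have $|x_{n+1}-x_n|\le2s_n$, and hence $|d_{n+1}-d_n|\le5s_n\le d_n/2$. In particular $|x_{n+1}|<1$.

By Taylor's formula, the conditional mean of $d_{n+1}^{-20}-d_n^{-20}$ is at most

$$s_n^2\,d_n^{-22}\,(C'-40K_0x_n^2),$$

where $C'$ is absolute. Choose $K_0=(C'+1)/20$. Considering the cases $x_n^2\ge1/2$ and $x_n^2<1/2$ separately, we see that this is at most $s_n^2(C-d_n^{-20})$ for an absolute $C\ge1$. Therefore

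$$E[d_{n+1}^{-20};\,n+1\le\tau]\le(1-s_n^2)E[d_n^{-20};\,n\le\tau]+Cs_n^2,$$

and the assertion follows by induction. □
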